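# Smoothing the Kalai-Smorodinsky rule: an exponential gap in oracle complexity for wide bi-objective 0/1 problems with Gaussian objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact computation of fair solutions over a set $\mathcal X\subseteq\{0,1\}^n$ that is accessible only through a linear optimization oracle. The objectives are linear, with independent standard Gaussian coefficients. The Kalai-Smorodinsky (KS) rule minimizes the largest objective loss, normalized by the Utopia and Nadir points. Its smooth relatives include the $\ell_p$ rules for $1<p<\infty$ and the Nash bargaining solution relative to the Nadir point. All of them are NP-hard in the worst case, even for spanning trees.

We prove three results. (i) For two objectives, any fixed smooth rule and any fixed $\delta,\eta>0$, the exact solution is found with probability $1-\delta$ using $O((\log n)^{1+\eta})$ oracle calls. This holds for every *wide* set $\mathcal X$, meaning that its Gaussian width exceeds a sufficiently large constant times its diameter. (ii) On some wide sets, the KS solution itself requires more than $n^{1/16}$ calls. (iii) For any fixed number of objectives, polynomially many calls find the exact solution of a fixed smooth rule on wide sets, with probability close to one.

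**Keywords:** Bi-objective combinatorial optimization, Kalai-Smorodinsky solution, non-supported solutions, average-case analysis, oracle complexity

## 1 Introduction

A basic question in bi-objective combinatorial optimization (BOCO) is how much harder it is to balance two objectives than to optimize one. Supported efficient solutions are optima of weighted sums, so a single-objective solver finds them. A fair compromise may, however, be non-supported.

Nguyen, Nguyen and Nguyen [13] meet this difficulty for the KS solution. Their two-phase method solves logarithmically many subproblems, but those of the second phase are $\epsilon$-constraint problems, which are NP-hard even for spanning trees. In their experiments on random instances this phase dominates the running time, and they name its improvement as a main challenge. We ask whether, on random instances, the single-objective solver alone can find an exact fair solution.

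Earlier results do not answer this question. Büsing et al. [6] relate the approximation of compromise solutions to that of Pareto sets. For perturbed objectives, the expected number of efficient solutions is polynomial on every 0/1 set [11, 14], but this bound does not generate them. The general exact methods of smoothed analysis [1, 2] need a pseudopolynomial algorithm for a constrained or exact version of the problem. The polynomial bounds for random integer programs [4, 7] concern the cube with a few random constraints. Kelner and Nikolova [9] treat quasi-concave minimization, where the optimum is a vertex of the image. We know of no published polynomial bound on the number of linear optimizations needed for an exact compromise solution over a general feasible set.

Throughout, the objective coefficients are independent standard Gaussians. Let $W$ and $D$ be the Gaussian width and the Euclidean diameter of $\mathcal X$. We make three contributions.

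(i) For two objectives and a fixed smooth rule, $O((\log n)^{1+\eta})$ linear optimizations find the exact solution with probability $1-\delta$, provided $W/D$ exceeds a constant depending on the rule and on $\delta$ (Theorem 2). No constraint is ever added to $\mathcal X$.

(ii) Smoothness is necessary for this bound. The KS rule is the limit of the $\ell_p$ rules, yet it requires more than $n^{1/16}$ calls on some sets with $W/D\to\infty$ (Theorem 4).

(iii) For any fixed number of objectives and every $\mathcal X$, polynomially many calls list, with high probability, all solutions exposed by paraboloids of curvature $O(1/W)$. When $W/D$ is large, these include the solution of a fixed smooth rule with probability close to one (Theorem 3).

Several ingredients are classical. Hamming-distance penalties are used in proximity search [8]. Our stable solutions are the weak solutions of interval optimization [16], and our bound on their expected number is a relative of the Wills functional inequality [15]. The roundness of the objective image is Dvoretzky's theorem [10].

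Section 2 defines the solutions and shows that they belong to a small family. Section 3 presents and analyzes the algorithms. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Smooth Kalai-Smorodinsky solutions

### 2.1 Preliminaries

Fix $k\ge2$. Let $n\ge3$ and $\mathcal X\subseteq\{0,1\}^n$ with $|\mathcal X|\ge2$. We maximize $f(x)=Gx$, where the $k\times n$ matrix $G$ has independent standard Gaussian entries. Minimization is equivalent by symmetry. Given any $c\in\mathbb R^n$, the oracle returns a maximizer $\mathrm{OPT}(c)$ of $c\cdot x$ over $\mathcal X$. Algorithms may use exact real arithmetic and Gaussian samples.

The letters $g$ and $z$ denote standard Gaussian vectors in $\mathbb R^n$. Put
$$W=\mathbb E\max_{x\in\mathcal X}g\cdot x,\qquad D=\max_{x,y\in\mathcal X}|x-y|,\qquad d(x,y)=|x-y|^2,\qquad \sigma(x)=2x-\mathbf 1 .$$
Then $1\le D\le\sqrt{2\pi}\,W$ and $W\le n$. The function $d$ is the Hamming distance, and $\sigma(x)\cdot(y-x)=-d(x,y)$. A penalty on the distance to a given solution is therefore a linear objective.

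If $\mathcal X$ shatters $t$ coordinates, then $W\ge t/\sqrt{2\pi}$. The Sauer-Shelah lemma thus gives $W\ge\log|\mathcal X|/(\sqrt{2\pi}\log(n+1))$. Hence $W/D\to\infty$ for spanning trees of complete graphs, for assignments, and for every family with $|\mathcal X|\ge2^{n^{0.51}}$.

We use two standard facts [5]. If $Z$ is the maximum of finitely many centered jointly Gaussian variables of variance at most $v$, then
$$\mathbb E\,e^{t(Z-\mathbb EZ)}\le e^{t^2v/2}\qquad(t\in\mathbb R).\tag{1}$$
The standard Gaussian density $\phi$ satisfies
$$\phi(z)=\phi(z')\,e^{a\cdot z'-|a|^2/2}\qquad\text{for } z'=z+a.\tag{2}$$
For $a\ge0$, inequality (1) gives
$$T_a(g):=\exp\Big(a\max_{x\in\mathcal X}g\cdot\sigma(x)-\frac{a^2n}2\Big),\qquad \mathbb E\,T_a\le e^{2aW}.\tag{3}$$

Our algorithms need $W$ only within a factor of two. By (1), averaging $O(\log(1/\delta))$ independent copies of $\frac12(\max g\cdot x-\min g\cdot x)$ gives such an estimate with probability $1-\delta$, independently of $G$.

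For a unit vector $\theta\in\mathbb R^k$, let $g_\theta=G^\top\theta$ and let $\pi_\theta$ be the projection onto $\theta^\perp$. The vector $g_\theta$ is standard Gaussian and independent of $\pi_\theta G$. Unless stated otherwise, the constants $C,c>0$ depend only on $k$ and on the objects $\psi,\Lambda$ introduced below.

### 2.2 Definition of the solutions

Let $x^i$ maximize $f_i$, and put
$$f_i^U=f_i(x^i),\qquad f_i^N=\min_jf_i(x^j),\qquad R_i=f_i^U-f_i^N,\qquad \rho_i(x)=\frac{f_i^U-f_i(x)}{R_i}.$$
For $k=2$, the points $f^U$ and $f^N$ are the Utopia and Nadir points used in [13]. Instances with some $R_i=0$ are included in our failure probabilities.

**Definition 1.** A *KS solution* is an efficient solution minimizing $\max_i\rho_i(x)$. A *smooth rule* is a convex nondecreasing function $\psi:[0,\infty)\to\mathbb R\cup\{\infty\}$ that is $C^2$ on $(0,1)$, with $\psi',\psi''>0$ there. A *$\psi$-solution* minimizes $\Psi(x)=\sum_i\psi(\rho_i(x))$ over $\mathcal X$.

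The choice $\psi(t)=t^p$ gives the $\ell_p$ compromise solution [17]. The choice $\psi(t)=-\log(1-t)$ gives the Nash solution [12] with disagreement point $f^N$.

Every smooth rule is NP-hard for spanning trees. On a path whose $j$th link consists of two parallel edges with values $(a_j,0)$ and $(0,a_j)$, a $\psi$-solution decides Partition.

All these rules are invariant under positive affine changes of each objective. If all feasible solutions have the same cardinality, our results therefore allow each objective its own mean and variance.

**Definition 2.** For a unit vector $\theta$, $r>0$ and $\kappa\ge0$, let $\mathcal E(\theta,r,\kappa)$ be the set of $x\in\mathcal X$ such that
$$g_\theta\cdot w\le\frac{|\pi_\theta Gw|^2}{2r}+\kappa|w|^2\qquad\text{for all } w\in\mathcal X-x.$$
A solution is *$r$-exposed* if it belongs to $\mathcal E(\theta,r,0)$ for some $\theta$.

Thus a paraboloid replaces the supporting hyperplane of a supported solution.

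Let $\rho_0=1-1/\sqrt k$. We fix a small constant $\gamma_1>0$ and then a much smaller constant $\gamma>0$, both depending only on $k$ and $\psi$. Call $x$ *central* if $|\rho_i(x)-\rho_0|\le\gamma_1$ for all $i$. When all $\rho_i(x)\in(0,1)$, let $\nu(x)$ be the unit vector proportional to $(\psi'(\rho_i(x))/R_i)_{i\le k}$.

Fix $x_0\in\mathcal X$, put $Y(x)=G(x-x_0)/W$, and define the event
$$\mathcal D:\qquad \big|\max_x\theta\cdot Y(x)-1\big|\le\gamma\quad\text{for all unit vectors }\theta.$$
Applying (1) on a finite net of the sphere, as in the usual proof of Dvoretzky's theorem, gives
$$\Pr(\mathcal D^c)\le Ce^{-cW^2/D^2}.\tag{4}$$

**Lemma 1.** *There is a constant $\Lambda\ge1$ such that, on $\mathcal D$, every $\psi$-solution $x^*$ is central and belongs to $\mathcal E(\nu(x^*),W/\Lambda,0)$.*

*Proof.* Write $\approx$ for equality up to an error that tends to zero with $\gamma$. On $\mathcal D$ we have $|Y(x)|\le1+\gamma$ for all $x$. Hence
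$$\theta\cdot Y(x)\approx1\quad\text{implies}\quad Y(x)\approx\theta.\tag{5}$$
In particular, $Y(x^i)$ is close to the $i$th unit vector, so $R_i/W\approx1$ and $\rho_i(x)\approx1-Y_i(x)$.

Up to a vanishing error, every $x$ satisfies $\sum_i\rho_i(x)\ge k\rho_0$. The maximizer of $\sum_if_i$ has $\Psi\approx k\psi(\rho_0)$. Comparing $\psi$ with its tangent at $\rho_0$, strict convexity gives $\rho_i(x^*)\approx\rho_0$. So $x^*$ is central, and $Y(x^*)\approx\nu(x^*)\approx\mathbf 1/\sqrt k$.

Put $\theta=\nu(x^*)$ and $\Delta=Y(y)-Y(x^*)$. Only solutions $y$ with $\theta\cdot\Delta>0$ need to be checked, and for these (5) gives $\Delta\approx0$. By Taylor's formula,
$$0\le\Psi(y)-\Psi(x^*)\le-c\,\theta\cdot\Delta+C\big((\theta\cdot\Delta)^2+|\pi_\theta\Delta|^2\big).$$
For small $\gamma$ this implies $\theta\cdot\Delta\le(2C/c)|\pi_\theta\Delta|^2$, as required. □

### 2.3 Characterization by stability

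We now replace the quadratic condition of Definition 2 by a condition that the oracle can exploit.

**Definition 3.** A solution $x$ is *$(\kappa,s)$-stable* for $c\in\mathbb R^n$ if
$$c\cdot(y-x)\le\kappa\,(d(x,y)+s)\qquad\text{for all }y\in\mathcal X.$$
It is *$\kappa$-stable* if this holds with $s=0$. Let $N_\kappa(c)$ be the number of $\kappa$-stable solutions.

A solution $x$ is $\kappa$-stable exactly when it maximizes $c+\kappa\sigma(x)$. Moreover, any maximizer of $c+a$ with $\|a\|_\infty\le\kappa$ is $\kappa$-stable for $c$.

**Lemma 2.** *We have $\mathbb EN_\kappa(g)\le e^{2\kappa W}$. For every integer $q\ge1$,*
$$\mathbb EN_\kappa(g)^q\le\exp\big(2^{q+1}\kappa W+4^q\kappa^2D^2\big).$$
*The same bounds hold for $g+\varepsilon z$, with $z$ independent of $g$.*

*Proof.* Suppose that $x$ is $\kappa$-stable for $g$, and let $g'=g+\kappa\sigma(x)$. Then $x$ maximizes $g'$, the density factor in (2) equals $T_\kappa(g')$, and $N_\kappa(g)\le N_{2\kappa}(g')$. Since $\sigma(x)\cdot\sigma(y)\ge n-2D^2$, we also have
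$$T_a(g)\,T_\kappa(g')\le e^{2a\kappa D^2}\,T_{a+\kappa}(g').$$
Change variables for each $x$ and sum. The maximizer of $g'$ is almost surely unique, so
$$\mathbb E[N_\kappa^qT_a]\le e^{2a\kappa D^2}\,\mathbb E[N_{2\kappa}^{q-1}T_{a+\kappa}].$$
Iterating $q$ times from $a=0$ and applying (3) proves both bounds. Finally, $g+\varepsilon z$ has the law of $\sqrt{1+\varepsilon^2}\,g$, and this scaling cannot increase $N_\kappa$. □

Since $D\le\sqrt{2\pi}W$, all these moments are bounded in terms of $q$ and $\kappa W$.

**Lemma 3.** *Let $\Lambda\ge1$, $r=W/\Lambda$ and $\kappa\ge0$, and fix $\theta$.*

*(i) We have $\mathbb E|\mathcal E(\theta,r,\kappa)|\le Cn^{k-1}e^{2\kappa W}$.*

*(ii) If $16\kappa D^2\le r$, then $\mathbb E|\mathcal E(\theta,r,\kappa)|\le Ce^{C\kappa W}$.*

*Proof.* (i) Put $H=\pi_\theta G$ and $a=\kappa+1/W$. If $x\in\mathcal E(\theta,r,\kappa)$, then $g'=g_\theta+a\sigma(x)$ satisfies
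$$g'\cdot w\le\frac{|Hw|^2}{2r}-\frac{|w|^2}W\qquad\text{for all } w\in\mathcal X-x.$$
Suppose that two solutions $x\ne y$ have this property for the same $g'$. Adding their inequalities gives $|H(x-y)|^2\ge2/\Lambda$. By a volume comparison, at most $(1+C\|H\|\sqrt n)^{k-1}$ solutions have the property. The density factor is at most $T_a(g')$, which is independent of $H$. Now apply (3).

(ii) Let $B(\theta)$ count the solutions $x$ for which $Gx$ is a nearest point of $G\mathcal X$ to $Gx+r\theta/2$. For such a pair $(x,\theta)$ and $0\le t<r/2$, the unique nearest point to $Gx+t\theta$ is $Gx$. Distinct solutions almost surely have distinct images, so the sectors swept by these segments are disjoint. Put $b=\max_x|Y(x)|$. Comparing volumes, the average of $B(\theta)$ over the sphere is at most $(1+2\Lambda b)^k$.

Fix a unit vector $\theta_0$ and let $\theta\cdot\theta_0\ge1/2$. For $x\in\mathcal E(\theta,r,\kappa)$, put $G'=G+4\kappa\theta_0\sigma(x)^\top$. For $w\in\mathcal X-x$ we have $G'w=Gw-4\kappa|w|^2\theta_0$, and therefore
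$$\theta\cdot G'w\le\frac{|Gw|^2}{2r}-\kappa|w|^2\le\frac{|G'w|^2+16\kappa^2|w|^4}{r}-\kappa|w|^2\le\frac{|G'w|^2}r.$$
So $x$ is counted by $B(\theta)$ for the matrix $G'$. By (2),
$$\mathbb E|\mathcal E(\theta,r,\kappa)|\le\mathbb E\big[B(\theta)\,T_{4\kappa}(g_{\theta_0})\big].$$
The left side does not depend on $\theta$. Averaging over the cap bounds it by $C\,\mathbb E[(1+b)^kT_{4\kappa}(g_{\theta_0})]$.

Next, $(1+b)^k\le C\sum_{i,\pm}\max_ye^{\pm Y_i(y)}$. For each index and sign, apply (1) to
$$\max_{x,y}\big(4\kappa\,g_{\theta_0}\cdot\sigma(x)\pm Y_i(y)\big).$$
Its mean is $8\kappa W+1$, and the variances are at most $16\kappa^2n+D^2/W^2+8\kappa D^2/W$. The term in $n$ cancels against the normalization of $T_{4\kappa}$. The claim follows from $D^2\le2\pi W^2$. □

The next theorem shows that exposed solutions are rarely unstable.

**Theorem 1.** *Let $\Lambda\ge1$ and $K\ge2$, and fix $\theta$. The expected number of solutions in $\mathcal E(\theta,W/\Lambda,1/W)$ that are not $(K/W)$-stable for $g_\theta$ is at most $Cn^{k-1}e^{-cK}$. If $KD^2\le cW^2$, it is at most $Ce^{-cK}$.*

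*Proof.* Put $r=W/\Lambda$, and view $H=\pi_\theta G$ as a matrix with $k-1$ independent Gaussian rows. Fix $x$, and condition on a value of $g_\theta$ for which $x$ is not stable. Choose $w\in\mathcal X-x$ with $g_\theta\cdot w>K|w|^2/W$. This choice depends only on $x$ and $g_\theta$.

If $x\in\mathcal E(\theta,r,1/W)$, then $|Hw|^2\ge K|w|^2/\Lambda$. So for some row $h$ of $H$ and some sign,
$$\pm h\cdot w\ge a|w|,\qquad\text{where } a^2=\frac K{k\Lambda}.$$
Let $\beta\in(0,1]$, and obtain $H'$ by replacing $h$ with $h\mp\beta a\,w/|w|$. The density at $H$ is at most $e^{-\beta a^2/2}$ times the density at $H'$. Every vector $w'$ satisfies
$$|Hw'|^2\le2|H'w'|^2+2\beta^2a^2|w'|^2.$$
In the modified instance, $x$ therefore belongs to $\mathcal E(\theta,r/2,\kappa')$, where $\kappa'W=1+\beta^2K/k$.

For each row and sign, the modification is a fixed translation. Integrating over $g_\theta$ and summing over $x$, the expectation in the theorem is at most
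$$2k\,e^{-\beta K/(2k\Lambda)}\;\mathbb E|\mathcal E(\theta,r/2,\kappa')|.$$
By Lemma 3 with $2\Lambda$, the last factor is at most $Cn^{k-1}e^{C\beta^2K}$. If $KD^2\le cW^2$, it is at most $Ce^{C\beta^2K}$. The gain in the exponent is linear in $\beta$ and the loss is quadratic, so a small constant $\beta$ proves both bounds. □

## 3 A halving method for finding the solutions

The method is a bisection in the decision space. Each round halves a bound on the Hamming distance to the unknown solution. Only stable solutions are kept, so the lists remain short.

### 3.1 Halving the distance to a stable solution

**Algorithm 1** $\mathrm{HALVE}(c,u,\kappa,s,A)$

1. Set $\varepsilon=\kappa\sqrt{s/(14\log 2A)}$ and draw a standard Gaussian vector $z$.
2. Compute $v=\mathrm{OPT}(c+3\kappa\sigma(u)+\varepsilon z)$.
3. Return $u'=\mathrm{OPT}(c+3\kappa\sigma(v))$.

The output is always $3\kappa$-stable for $c$. We first study an idealized query, centered at the unknown solution.

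**Lemma 4.** *Fix $c$, let $x$ be $(\kappa,s)$-stable for $c$, and let $\varepsilon,t>0$. Put $y=\mathrm{OPT}(c+3\kappa\sigma(x)+\varepsilon z)$. Except with probability at most $e^{-\kappa t/\varepsilon^2}\,\mathbb E_zN_{3\kappa}(c+\varepsilon z)$,*
$$0\le\max_{y'\in\mathcal X}\big[(c+\varepsilon z)\cdot(y'-x)-3\kappa d(x,y')\big]<\kappa s+t-\tfrac32\kappa\,d(x,y).\tag{6}$$

*Proof.* Put $w=y-x$. The maximum in (6) is attained at $y$. By the stability of $x$, (6) holds unless $\varepsilon z\cdot w-\kappa|w|^2/2\ge t$.

For each fixed value of $y$, translate this exceptional event by $z'=z-\kappa w/\varepsilon$. On it, $\phi(z)\le e^{-\kappa t/\varepsilon^2}\phi(z')$. Moreover, $y$ maximizes $c+\varepsilon z'+(3\kappa\sigma(x)+\kappa w)$. Each nonzero coordinate of $w$ has the opposite sign to that of $\sigma(x)$, so the vector in parentheses has sup norm at most $3\kappa$. Hence $y$ is $3\kappa$-stable for $c+\varepsilon z'$. Summing over $y$ proves the bound. □

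**Lemma 5.** *Suppose that $x$ is $(\kappa,s/7)$-stable for $c$ and that $d(u,x)\le s$. Suppose also that $\mathbb E_zN_{3\kappa}(c+\varepsilon z)\le A$, with $\varepsilon$ as in Algorithm 1. Then $d(u',x)<s/2$ with probability at least $\frac14(2A)^{-504}$.*

*Proof.* Apply Lemma 4 with $s/7$ in place of $s$ and with $t=\kappa s/14$. It gives a set $E$ of Gaussian measure at least $1/2$ on which the idealized answer satisfies $d(x,y)<s/7$.

The actual query is the idealized one at $z+a$, where $a=3\kappa(\sigma(u)-\sigma(x))/\varepsilon$. We have $|a|^2\le36\kappa^2s/\varepsilon^2=504\log2A$. By (2) and the Cauchy-Schwarz inequality,
$$\Pr(z+a\in E)\ge\Pr(z\in E)^2e^{-|a|^2}\ge\tfrac14(2A)^{-504}.$$
In that event $d(v,x)<s/7$. The optimality of $u'$ and the stability of $x$ give
$$3\kappa\big(d(u',v)-d(x,v)\big)\le c\cdot(u'-x)\le\kappa\big(d(u',x)+s/7\big).$$
By the triangle inequality, $2d(u',x)\le6d(v,x)+s/7<s$. □

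Consequently, $L(A):=\lceil4A(2A)^{504}\rceil$ independent runs all fail with probability at most $e^{-A}$.

### 3.2 Searching for the direction with two objectives

Let $k=2$ and identify unit vectors with angles. Theorem 1 concerns stability in the direction $\nu(x^*)$, which is unknown. We refine this direction together with the solution.

Given parameters $\kappa$ and $A$, put $\tau_j=2^{-j/2}$ and $s_j=(\tau_j/\kappa)^2$. Let $J$ be the first index with $s_J<1$. Put $b_j=3C_1A\tau_j$, where $C_1\ge1$ is a constant fixed in Section 3.3.

**Algorithm 2** SEARCH

1. Compute $x^1$ and $x^2$, and set $\mathcal L_0=\{\mathrm{OPT}(g_{\pi/4})\}$. Stop if this solution is not central.
2. For $j=0,\dots,J-1$:
   - Let $\Theta_j$ consist of $\lceil2\pi A/\tau_j\rceil$ equally spaced angles, with a uniformly random shift.
   - For each $u\in\mathcal L_j$ and each $\theta\in\Theta_j$ with $|\theta-\nu(u)|\le b_j$, run $\mathrm{HALVE}(g_\theta,u,3\kappa,s_j,A)$ independently $L(A)$ times.
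   - Put an output $u'$ in the set $\mathcal L_{j+1}$ if it is central and $|\theta-\nu(u')|\le b_j$.
3. Return a minimizer of $\Psi$ in $\mathcal L_J$.

The estimates of Section 2.3 hold for a fixed direction, whereas $\nu(x)$ depends on $G$. The next lemma transfers them at a constant cost. Let $G^\varphi$ be the rotated instance with rows $g_\varphi$ and $g_{\varphi+\pi/2}$.

**Lemma 6.** *Let $Z(G,x,\theta)\ge0$ be measurable and satisfy $Z(G^\varphi,x,\theta)=Z(G,x,\theta+\varphi)$. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal D}\sum_{x\text{ central}}Z(G,x,\nu(x))\Big]\le C\,\mathbb E\sum_{x\in\mathcal X}Z(G,x,0).$$

*Proof.* The law of $G$ and the event $\mathcal D$ are rotation invariant. We may therefore replace $G$ by $G^\varphi$ and average over $\varphi$.

Fix $G\in\mathcal D$ and $x$. Let $\omega(\varphi)=\varphi+\nu(x)$, where $\nu(x)$ is computed for $G^\varphi$. The angles for which $x$ is central lie in an arc of length $O(\gamma_1)$. It suffices to show that $\omega$ increases at a rate of at least $c$ on this arc. Indeed, the integral of $Z(G,x,\omega(\varphi))$ over the arc is then at most $c^{-1}\int_0^{2\pi}Z(G,x,\theta)\,d\theta$.

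In this proof, $\approx$ allows errors that vanish with $\gamma_1$ and $\gamma$. On the arc, the rotated images satisfy
$$Y(x^1)\approx(1,0),\qquad Y(x^2)\approx(0,1),\qquad Y(x)\approx(1,1)/\sqrt2 .$$
The image of a fixed solution has derivative $(Y_2,-Y_1)$. While $x^1$ and $x^2$ stay constant, we thus have
$$R_1'/R_1\approx-1,\qquad R_2'/R_2\approx1,\qquad \rho_2'\approx-\rho_1'\approx\sqrt2-1.$$
Differentiating $\tan\nu=R_1\psi'(\rho_2)/(R_2\psi'(\rho_1))$ at $\nu\approx\pi/4$ gives
$$\omega'=1+\nu'\approx(\sqrt2-1)\,\psi''(\rho_0)/\psi'(\rho_0)>0.$$

It remains to consider the finitely many angles at which $x^1$ or $x^2$ changes. The functions $f_1^U$ and $f_2^U$ are maxima of smooth functions of $\varphi$. They are therefore continuous, and their derivatives can only jump upward. These derivatives are $f_2(x^1)$ and $-f_1(x^2)$. So $R_2$ can only jump downward and $R_1$ only upward. For fixed $t>0$, the weight $\psi'(t/R)/R$ decreases with $R$. Every jump of $\omega$ is therefore upward. □

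### 3.3 Proof of correctness and complexity

**Theorem 2.** *Let $k=2$, let $\psi$ be a smooth rule, and let $\delta,\eta\in(0,1)$. There are constants $C_0=C_0(\psi,\delta)$ and $C_2=C_2(\psi,\delta,\eta)$ and a randomized algorithm with the following property. For every $\mathcal X$ with $W\ge C_0D$, it makes at most $C_2(\log n)^{1+\eta}$ oracle calls and returns an exact $\psi$-solution with probability at least $1-\delta$. The probability is over the Gaussian matrix $G$ and the random choices of the algorithm.*

*Proof.* We exclude seven events, each of probability at most $\delta/7$.

Let $K_0=K_0(\psi,\delta)\ge2$ be large. Unless the estimate of $W$ fails, we can choose $\kappa$, independently of $G$, with $K:=\kappa W\in[K_0,4K_0]$. We condition on this choice. Take $C_0$ so large that
$$\Pr(\mathcal D^c)\le\delta/7,\qquad KD^2\le cW^2,\qquad s_0\ge D^2,\qquad 9\kappa D^2\le\gamma W.$$
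Run Algorithm 2 with $A=A_0(\log n)^{\eta/509}$, where $A_0=A_0(\psi,\delta,\eta)$ is large. Note that $J=O(\log n)$. We work on $\mathcal D$. Let $x^*$ be a $\psi$-solution and put $\theta^*=\nu(x^*)$.

*Stability at $\theta^*$.* By Lemma 1, Theorem 1 and Lemma 6, $x^*$ is $\kappa$-stable for $g_{\theta^*}$ except with probability $Ce^{-cK}$. This is at most $\delta/7$ for large $K_0$. From now on, constants may also depend on $\delta$ and $\eta$, but not on $A_0$.

*Stability near $\theta^*$.* For a fixed $\theta$, apply Lemma 4 with
$$c=g_\theta,\qquad z=\pm g_{\theta+\pi/2},\qquad s=0,\qquad \varepsilon=4\tau_j/A,\qquad t=3\kappa s_j/7.$$
Consider the solutions that are $\kappa$-stable for $g_\theta$ but fail to be $(3\kappa,s_j/7)$-stable for one of the vectors $g_\theta\pm\varepsilon g_{\theta+\pi/2}$. Their expected number is at most
$$2e^{-3A^2/112}\,\mathbb E\big[N_\kappa(g)N_{3\kappa}(g+\varepsilon z)\big]\le Ce^{-3A^2/112},$$
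by Lemma 2 and the Cauchy-Schwarz inequality. Stability is preserved by convex combinations of objectives and by scaling with a factor in $(0,1]$. Lemma 6 and a union bound thus show that, except with probability $CJe^{-3A^2/112}\le\delta/7$,
$$x^*\text{ is }(3\kappa,s_j/7)\text{-stable for }g_\theta\quad\text{whenever } j<J\text{ and }|\theta-\theta^*|\le2\tau_j/A.\tag{7}$$

*Few stable solutions.* Let $\theta_j$ be the point of $\Theta_j$ nearest to $\theta^*$. The offset $\theta_j-\theta^*$ is independent of $G$ and has size at most $\tau_j/(2A)$. Let $\varepsilon_j$ be the noise level of round $j$, and put $\mathcal N_j(\theta)=\mathbb E_zN_{9\kappa}(g_\theta+\varepsilon_jz)$.

Let $q=\lceil509/\eta\rceil$. By Lemmas 6 and 2, the probability that $x^*$ is $\kappa$-stable for $g_{\theta^*}$ and $\mathcal N_j(\theta_j)>A$ is at most
$$CA^{-q}\sup_\alpha\mathbb E\big[N_\kappa(g_0)\,\mathcal N_j(\alpha)^q\big]\le CA^{-q}.$$
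Since $CJA^{-q}\le\delta/7$, we may assume that $\mathcal N_j(\theta_j)\le A$ in every round.

*The invariant.* We claim that $\mathcal L_j$ contains a solution $u$ with
$$d(u,x^*)\le s_j\qquad\text{and}\qquad|\nu(u)-\theta^*|\le2C_1A\tau_j.$$
This holds for $j=0$. If it holds for $j$, then the pair $(u,\theta_j)$ is processed. By (7) and Lemma 5, some output satisfies $d(u',x^*)<s_j/2=s_{j+1}$. Over all rounds, this fails with probability at most $Je^{-A}\le\delta/7$.

We check that $u'$ is kept. It is $9\kappa$-stable for $g_{\theta_j}$, so its value is within $9\kappa D^2\le\gamma W$ of the maximum. By the proof of Lemma 1, $\theta^*$ is close to $\pi/4$, and so is $\theta_j$ because $A_0$ is large. Hence $u'$ is central by (5).

Put $w=u'-x^*$ and $\alpha=\tau_j/A$. The stability of $u'$ and (7) give
$$g_{\theta_j}\cdot w\ge-5\kappa s_j,\qquad g_\theta\cdot w\le2\kappa s_j\quad\text{for }\theta\in\{\theta_j,\theta_j\pm\alpha\}.$$
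It follows that $\sin\alpha\,|g_{\theta_j+\pi/2}\cdot w|\le7\kappa s_j$. Therefore $|Gw|\le19A\tau_j/\kappa\le19A\tau_jW$.

On the box of central objective vectors, $\nu$ is $(C/W)$-Lipschitz, with $C$ depending only on $\psi$. Thus $|\nu(u')-\theta^*|\le C_1A\tau_j$ for a suitable constant $C_1$. So $u'$ is kept, and the invariant holds for $j+1$. Since $s_J<1$, we conclude that $x^*\in\mathcal L_J$.

*The number of calls.* Every $u\in\mathcal L_{j+1}$ is central and is $9\kappa$-stable at a grid angle within $b_j$ of $\nu(u)$. Average over the shift of the grid, and apply Lemma 6 to
$$Z(G,u,\theta)=\int_{-b_j}^{b_j}\mathbf 1\{u\text{ is }9\kappa\text{-stable for }g_{\theta+\alpha}\}\,d\alpha.$$
This gives
$$\mathbb E\big[\mathbf 1_{\mathcal D}|\mathcal L_{j+1}|\big]\le C\,(A/\tau_j)\,b_j\,\mathbb EN_{9\kappa}(g)\le CA^2.$$
Each solution is paired with at most $CA^2$ angles, and each pair costs $2L(A)\le CA^{505}$ calls. The expected total on $\mathcal D$ is therefore at most $CA^{509}\log n$.

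We stop the algorithm when it exceeds $7/\delta$ times this bound. By Markov's inequality, this is the seventh excluded event, and the theorem follows. □

### 3.4 More than two objectives

**Theorem 3.** *Fix $k\ge2$ and $\Lambda\ge1$, and let $G$ be Gaussian as above. There is a randomized algorithm that, for every $\mathcal X$, makes at most $n^C$ oracle calls and, with probability at least $1-1/n$, outputs a list containing all $(W/\Lambda)$-exposed solutions.*

*Consequently, for a fixed smooth rule $\psi$, polynomially many calls find an exact $\psi$-solution with probability at least $1-1/n-Ce^{-cW^2/D^2}$.*

*Proof.* Put $r=W/\Lambda$. Moving $\theta$ by at most $\zeta$ changes $g_\theta\cdot w-|\pi_\theta Gw|^2/(2r)$ by at most $\zeta(\|G\|+\|G\|^2/r)|w|^2$. Except with probability $n^{-3}$ we have $\|G\|\le kn^2$. Hence there is a fixed net $\Theta$ of the sphere, of polynomial size, such that in this event every $r$-exposed solution belongs to $\mathcal E(\theta,r,1/W)$ for some $\theta\in\Theta$.

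Estimate $W$ with failure probability $n^{-3}$, and choose $\kappa$ with $\kappa W\in[C'\log n,4C'\log n]$ for a large constant $C'$. By Theorem 1, except with probability $n^{-3}$, each of the solutions above is $\kappa$-stable for its vector $g_\theta$.

Use the scales $s_j=n2^{-j}$ until $s_j<1$, and let $A$ be a sufficiently large power of $n$. By Lemma 2 and Markov's inequality, except with probability $n^{-3}$,
$$\mathbb E_zN_{3\kappa}(g_\theta+\varepsilon z)\le A$$
for all $\theta\in\Theta$, both for $\varepsilon=0$ and for all noise levels used.

For each $\theta$, start from the list $\{\mathrm{OPT}(g_\theta)\}$. In round $j$, run $\mathrm{HALVE}(g_\theta,u,\kappa,s_j,A)$ independently $L(A)$ times for each listed $u$, and let the distinct outputs form the next list. All outputs are $3\kappa$-stable, so the lists have at most $A$ elements; we abort otherwise.

By Lemma 5 and induction, every $\kappa$-stable solution is within distance $s_j$ of the $j$th list. This fails with probability $O(|\Theta|Ae^{-A}\log n)\le n^{-3}$. The final lists then contain all the required solutions, and the total failure probability is at most $5n^{-3}\le1/n$.

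The last assertion follows from Lemma 1 and (4). □

## 4 A lower bound for the KS solution

We now show that Theorem 2 fails for the KS rule. In a sparse random feasible set, the KS solution lies in a narrow window around the Utopia-Nadir line, and no linear objective can aim at that window.

**Theorem 4.** *Let $k=2$, let $G$ be Gaussian as above, and let $n\to\infty$ through even integers. For every randomized algorithm making at most $n^{1/16}$ oracle calls, there are a set $\mathcal X$ with $W/D\ge n^{1/5}/3$ and an oracle for it on which the algorithm returns a KS solution with probability $o(1)$.*

*Proof.* Put $m=n^{1/5}$, $M=m^2e^{m^2/2}$ and $\lambda=2(\log\log m)/m$. Include each point of $\{0,1\}^n$ in $\mathcal X$ independently with probability $M2^{-n}$. Let $\mu$ be the uniform measure, and call $M\mu(S)$ the *mass* of a subset $S$ of the cube. We bound the success probability of deterministic algorithms on this random set. The notation $\tilde O$ hides powers of $\log n$.

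Split the coordinates into two halves $I_1,I_2$. For $I\in\{I_1,I_2,[n]\}$, let $\xi_I(x)=G_I\sigma(x)_I/\sqrt n$ and $v=|I|/n$. Write $\xi=\xi_{[n]}$. By affine invariance, we may use $\xi$ as the objective vector.

*Local estimates.* With probability $1-o(1)$, all entries of $G$ are at most $\log n$ in absolute value, and $G_IG_I^\top/n=v\,\mathrm{Id}+O(n^{-1/2}\log n)$ for all three sets $I$. Fix such a matrix. For every square $S$ of side $1/m$, in any orientation, whose center $p$ satisfies $|p|\le3m$,
$$\mu(\xi_I\in S)=\Theta\big(m^{-2}e^{-|p|^2/(2v)}\big).\tag{8}$$

To see this, tilt $\mu$ by $\exp(p\cdot\xi_I/v)$. Expanding $\log\cosh$ shows that the normalizing constant is $\exp(|p|^2/(2v)+o(1))$. Under the tilt the coordinates remain independent, and $\xi_I$ has mean $p+o(1)$ and covariance $v\,\mathrm{Id}+o(1)$. The Berry-Esseen theorem for convex sets [3] bounds the error of the normal approximation by a constant times the sum of the normalized third absolute moments. That sum is $O(n^{-1/2}\log^3n)=o(m^{-2})$. So $S$ has tilted probability $\Theta(m^{-2})$. The exponent of the tilt varies by $O(1)$ on $S$, which proves (8).

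Hoeffding's inequality in a fixed finite set of directions also gives $\mu(|\xi_I|>2m)=O(e^{-m^2})$.

*Location of the KS solution.* Partition the plane into squares of side $1/m$. By the estimates above and union bounds over $O(m^4)$ squares, the following hold with probability $1-o(1)$.

- Every $x\in\mathcal X$ satisfies $|\xi|\le m+5(\log m)/m$ and $|\xi_{I_1}|,|\xi_{I_2}|\le2m$.
- Every square inside the disc of radius $m-\lambda$ contains an image of $\mathcal X$, since its preimage has mass $\Omega(\log^2m)$.

The Utopia point is then $(m,m)+o(1)$, and the Nadir point has norm $o(m)$. The segment between them meets the circle of radius $m$ at a point $p_0=me$, where $e=(1,1)/\sqrt2+o(1)$.

Let $p_1$ be the point of this segment at radius $m-2\lambda$, so that $|p_1-p_0|\le3\lambda$. The quadrant $p_1+\mathbb R_+^2$ contains an occupied square. It is also a sublevel set of $\max_i\rho_i$, so it contains the image of every KS solution. Every KS solution therefore lies in
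$$Q=\Big\{x\in\{0,1\}^n:\ e\cdot\xi\ge m-3\lambda,\ \ |\xi-p_0|\le\frac{C\log m}m,\ \ |\xi_{I_1}|,|\xi_{I_2}|\le2m\Big\}.$$
This set is determined by $G$, $x^1$ and $x^2$, and it contains neither $x^1$ nor $x^2$.

*Half-spaces meet $Q$ sparsely.* We claim that every half-space $F$ satisfies
$$\mathrm{mass}(F\cap Q)\le\tilde O\Big(\sqrt{\mathrm{mass}(F)/m}\Big).\tag{9}$$

Write $x=(a,b)$ according to the two halves. Let $P_{ij}$ be the product set defined by $\lfloor m\,e\cdot\xi_{I_1}\rfloor=i$ and $\lfloor m\,e\cdot\xi_{I_2}\rfloor=j$. For fixed $b$, membership in $Q\cap P_{ij}$ confines $\xi_{I_1}$ to $O(\log m)$ squares. By (8), this has probability at most
$$\alpha_i=C(\log m)\,m^{-2}e^{-i^2/m^2}$$
over a uniform $a$. The symmetric bound holds with $\alpha_j$.

Suppose that $S=F\cap Q\cap P_{ij}$ is nonempty. Draw $(a,b)$ and $(a',b')$ independently and uniformly from $S$. The points $(a,b')$ and $(a',b)$ lie in $P_{ij}$ and have the same sum as the original pair. At least one of them therefore lies in $F$, and by symmetry $\Pr((a,b')\in F)\ge1/2$. The law of $(a,b')$ has density at most $\alpha_i\alpha_j/\mu(S)^2$ with respect to $\mu$. Hence
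$$\mu(S)^2\le2\alpha_i\alpha_j\,\mu(F\cap P_{ij}).$$

On $Q$, the sum $i+j$ takes $O(\log m)$ values, all at least $m^2-3m\lambda-2$. Using $2(i^2+j^2)=(i+j)^2+(i-j)^2$ and summing over these pairs gives
$$\sum\alpha_i\alpha_j=\tilde O\big(m^{-3}e^{-m^2/2}\big)=\tilde O\big(1/(mM)\big).$$
The Cauchy-Schwarz inequality now proves (9).

*The queries.* The oracle scans the cube in decreasing order of $c\cdot x$, breaking ties lexicographically, and returns the first member of $\mathcal X$. Every initial segment of this order is the intersection of the cube with a half-space. Membership of unscanned points is independent of the past.

Let $T=n^{1/16}$, and grant the algorithm the two queries that give $x^1$ and $x^2$. Each query scans new points of mass at most $2\log n$, except with probability $1/n$. With probability $1-o(1)$, every answer therefore lies in an initial segment $F$ of mass at most $2(T+2)\log n$ that is determined by the query.

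Given the past, the probability that an unscanned point of $F\cap Q$ belongs to $\mathcal X$ is at most $\mathrm{mass}(F\cap Q)$. By (9), the probability that some answer lies in $Q$ is at most
$$o(1)+\tilde O\big(T^{3/2}m^{-1/2}\big)=o(1).$$
An unscanned output is feasible with probability $M2^{-n}=o(1)$. So the algorithm succeeds with probability $o(1)$.

Finally, $\max_x\xi_1(x)=m+o(1)$ with probability $1-o(1)$. By (1), all but an $o(1)$ fraction of the sets $\mathcal X$ have $W\ge m\sqrt n/3$, while $D\le\sqrt n$. Averaging over $\mathcal X$ and over the random choices of the algorithm completes the proof. □

## 5 Conclusion

On wide feasible sets with two independent Gaussian objectives, every fixed smooth version of the KS rule can be solved exactly, with probability $1-\delta$, by almost logarithmically many linear optimizations. For spanning trees of complete graphs, each of these is one run of Kruskal's algorithm. In the same oracle model, the KS rule itself can require polynomially many calls.

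The results have clear limits. The constants are far too large for direct use, and the algorithms give no certificate of optimality. The proofs rely on Gaussian coefficients, and they give no upper bound for the exact KS solution. Natural next questions are whether polynomially many calls suffice for that solution, and whether Theorem 2 extends to three objectives.
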